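\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{\bf Vanishing viscosity and unboundedly many equilibria for a system of H-J equations in debt management}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Hamilton-Jacobi system for the value function and the bond price in a model of sovereign debt with currency devaluation. The costs are smooth and convex, and the growth rate lies strictly between zero and the interest rate. We prove that every finite concatenation of backward solutions of the deterministic system, subject to explicit matching, sign and transversality conditions at its price jumps, is the limit of a family of stochastic equilibria as the volatility $\sigma$ tends to zero. Consequently, for all admissible costs there is an open set of bankruptcy data for which the equilibrium is not unique when $\sigma>0$ is small. Moreover, if the principal is repaid at a positive rate, then for an open set of devaluation costs and bankruptcy data the number of equilibria of one fixed economy tends to infinity as $\sigma\to0$.

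\medskip\noindent
{\bf Key words.} Hamilton-Jacobi equations, debt management, vanishing viscosity, multiple equilibria, topological degree
\end{abstract}

\section{Introduction}
This paper concerns the system
\begin{equation}\label{HJ}
\begin{cases}
rV=H(x,V',p)+\cL_\sigma V,\\[1mm]
(r+\lambda+v)\,p-(r+\lambda)=H_\xi(x,V',p)\,p'+\cL_\sigma p,\\[1mm]
v=\argmin_{w\ge0}\{c(w)-wxV'\},
\end{cases}
\qquad \cL_\sigma f\doteq\frac{\sigma^2x^2}{2}f''+\iota\sigma^2xf',
\end{equation}
with boundary conditions
\begin{equation}\label{BC}
V(0)=0,\qquad V(x^*)=B,\qquad p(0)=1,\qquad p(x^*)=\theta .
\end{equation}
It describes a game between a sovereign borrower and risk-neutral lenders. The variable $x$ is the debt-to-income ratio, $V$ is the borrower's expected cost, $p$ is the bond price and $v$ is the devaluation rate. At the threshold $x^*$ the borrower goes bankrupt and pays $B$, and the lenders recover the fraction $\theta$. The constant $\iota\in\{0,1\}$ is fixed. The choice $\iota=0$ gives the system as written in \cite{MN}, and $\iota=1$ includes the It\^o drift of \cite{BMNP,AK}.

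For $\sigma>0$, solutions of this and related systems were obtained by fixed point arguments in \cite{BMNP,CGN,AK}. These arguments do not determine how many solutions there are. For $\sigma=0$, an equilibrium with one price jump was built in \cite{BMNP} for the model without devaluation. Marigonda and Nguyen \cite{MN} treated devaluation by concatenating several backward solutions. They asked whether the structure of the equilibrium is the same with and without noise, and left the vanishing viscosity limit open. The closest result is due to Bressan and Jiang \cite{BJ}, for a different model with an instantaneous bankruptcy risk and no devaluation. Under suitable assumptions, they interpret a limit of viscous solutions as a deterministic equilibrium.

Here we start from a prescribed discontinuous deterministic equilibrium and construct stochastic equilibria converging to it. We call a finite concatenation of backward solutions a \emph{staircase} (Definition~\ref{def:stair}). Assuming $r>\mu>0$, where $\mu$ is the growth rate, and conditions (A1)--(A2) below on the costs, we prove the following.
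\begin{itemize}
\item Every staircase that is \emph{regular}, meaning that explicit open conditions hold at each jump, is the limit of solutions of \eqref{HJ}--\eqref{BC} defined for all small $\sigma>0$ (Theorem~\ref{thm:real}). The number and the sizes of the jumps are unrestricted.
\item For all such costs and parameters there is an open set of data $(x^*,B,\theta)$ for which \eqref{HJ}--\eqref{BC} has at least two solutions for every small $\sigma>0$ (Theorem~\ref{thm:two}).
\item Let $\lambda>0$. For every repayment cost there is an open set of devaluation costs, and for each of them an open set of data $(x^*,B,\theta)$, for which \emph{the number of solutions tends to infinity as $\sigma\to0$}. For every $N\ge1$, one family of solutions converges to an equilibrium with exactly $N$ price jumps (Theorem~\ref{thm:many}).
\end{itemize}
Thus small noise does not select an equilibrium in this game, and it need not even reduce the candidates to a finite set. We do not claim that every vanishing viscosity limit is a staircase, and we give no rate for the growth of the number of solutions.

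Multiple equilibria are known in other sovereign debt models \cite{AA,Ca,LW}, and discontinuous Markov equilibria are familiar from time-inconsistent saving problems \cite{CW,KS}. In some games, by contrast, noise gives uniqueness and selects a limit \cite{DF}. The point here is that infinitely many equilibria of a single economy each survive Brownian noise.

The main difficulty is that every jump starts at a point where $H_\xi=0$. There both fast eigenvalues of the singularly perturbed system vanish, and the reduced price equation reads $p'=0/0$. We do not construct the transition layers. Instead we determine all limits of bounded solutions near such a point, and show that a Brouwer degree is transmitted across it. This is topological shooting in the spirit of Wa\.zewski's principle and of covering relations \cite{ZG}. The idea of concatenating backward solutions is taken from \cite{BMNP,MN}, although the restarting data differ from those of \cite{MN} when devaluation is active (Remark~\ref{rem:MN}).

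Section 2 presents the model and its constant strategies. Section 3 studies staircases. Section 4 realizes them as vanishing viscosity limits, and Section 5 counts equilibria. The Appendix proves a standard singular perturbation lemma.

\section{The model and the system of Hamilton-Jacobi equations}
\subsection{The debt management problem}
Throughout, $r>\mu>0$, $\lambda\ge0$, $x^*>0$, $B>0$ and $0<\theta\le1$. Here $r$ is the interest rate and $\lambda$ is the rate at which the principal is repaid. We write
\[
\rho\doteq r+\lambda,\qquad k\doteq\lambda+\mu,\qquad\text{so that}\quad \rho-k=r-\mu>0 .
\]
The borrower chooses a repayment rate $u\in[0,1[$ and a devaluation rate $v\ge0$. Given a price function $p$, the state has drift $(\rho/p-k-v+\iota\sigma^2)x-u/p$ and volatility $\sigma x$. If $T$ is the time at which it reaches $x^*$, the borrower minimizes
\[
E\Big[\int_0^{T}e^{-rt}\big(L(u)+c(v)\big)\,dt+e^{-rT}B\Big].
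\]
In an equilibrium, the optimal feedback reproduces the price:
\[
p(x_0)=E\Big[\int_0^{T}\rho\, e^{-\int_0^t(\rho+v)\,ds}\,dt+\theta\, e^{-\int_0^{T}(\rho+v)\,ds}\Big].
\]
We use the hypotheses of \cite{MN}, with more smoothness and with $c$ superlinear.
\begin{itemize}
\item[\bf(A1)] $L\in C^4([0,1[)$, $L(0)=0$, $L'>0$, $L''>0$, and $L(u)\to+\infty$ as $u\to1$.
\item[\bf(A2)] $c\in C^4([0,+\infty[)$, $c(0)=0$, $c'>0$, $c''>0$, and $c'(v)\to+\infty$ as $v\to+\infty$.
\end{itemize}
For $\sigma>0$, a \emph{solution} of \eqref{HJ}--\eqref{BC} is a pair that is Lipschitz on $[0,x^*]$ and $C^2$ on $]0,x^*]$, with $V'>0$ and $0<p\le1$ there. By the usual verification and Feynman-Kac arguments it gives an equilibrium in feedback form; see \cite[Section 3]{BMNP} and \cite[Section 3]{AK}.

\subsection{Properties of the Hamiltonian and normal form}
For $x>0$, $p>0$ and $\xi\in\R$,
\[
H(x,\xi,p)=\min_{0\le u<1}\Big\{L(u)-\frac{u\xi}{p}\Big\}+\min_{v\ge0}\{c(v)-vx\xi\}+\Big(\frac\rho p-k\Big)x\xi .
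\]
From now on $u,v$ denote the minimizers. Thus $u=(L')^{-1}(\xi/p)$ if $\xi>pL'(0)$, and $u=0$ otherwise. Likewise $v=(c')^{-1}(x\xi)$ if $x\xi>c'(0)$, and $v=0$ otherwise. The function $H$ is $C^1$, and the functions
\begin{equation}\label{bgh}
b\doteq H_\xi=\frac{\rho x-u}{p}-(k+v)x,\qquad g\doteq(\rho+v)p-\rho,\qquad h\doteq-H_p=\big(b+(k+v)x\big)\frac\xi p
\end{equation}
are locally Lipschitz. The function $b$ is the optimal deterministic drift. We also have
\begin{equation}\label{Hx}
H_x=\Big(r-\mu-\frac gp\Big)\xi,\qquad b\,\xi\le H\le\Big(\frac\rho p-k\Big)x\xi .
\end{equation}

Let $0<p<\rho/k$. The map $\xi\mapsto b$ is a positive constant as long as $u=v=0$, and then decreases strictly to $-\infty$. Hence $H(x,\cdot,p)$ has a unique maximum $H^{\max}(x,p)$, attained at some $\xi^\sharp(x,p)>0$. The function $H^{\max}$ is $C^1$, and $H^{\max}_p<0$ by \eqref{bgh}. Set
\[
K(x,V,p)\doteq H^{\max}(x,p)-rV,\qquad \cR\doteq\{(x,V,p):\ x>0,\ V>0,\ 0<p<\rho/k,\ K>0\}.
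\]
On $\cR$ the equation $H=rV$ has two roots $0<F^-<\xi^\sharp<F^+$, which are $C^1$ functions of $(x,V,p)$. When $K=0$ we put $F^\pm=\xi^\sharp$. On $\cR$, let $G^\pm$ be the value of $g/b$ at $\xi=F^\pm$. As in \cite{MN}, for $\sigma=0$ the system splits into two locally Lipschitz systems
\[
V'=F^\pm(x,V,p),\qquad p'=G^\pm(x,V,p),\qquad (x,V,p)\in\cR .
\]
A solution with the sign $-$ has $b>0$ and is called a \emph{rising arc}. A solution with the sign $+$ has $b<0$ and is called a \emph{falling arc}. Differentiating $rV=H$ and using $g=bp'$, we obtain along any arc
\begin{equation}\label{Gamma}
bV''=\Big(\mu+\frac gp\Big)V'+hp'=(\mu-\Gamma)V',\qquad \Gamma\doteq-\big(2b+(k+v)x\big)\frac{p'}p .
\end{equation}

\subsection{Constant strategies}
A \emph{rest point} is a triple $(x,\xi,p)$ with $b=g=0$: the debt is constant and the bond is correctly priced. With $m\doteq xp$, these equations read
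\begin{equation}\label{rest}
u=(r-\mu)m,\qquad x\xi=mL'\big((r-\mu)m\big),\qquad p=\frac{\rho}{\rho+v},\qquad x=\frac{m(\rho+v)}{\rho}.
\end{equation}
The second one gives $v=\phi(m)$ for a continuous nondecreasing function $\phi$, which tends to $+\infty$ as $m\to1/(r-\mu)$. By the last one, $x$ increases from $0$ to $+\infty$ with $m$. So there is exactly one rest point $(x,\Xi(x),P(x))$ for each $x>0$. Its cost is
\[
W(x)\doteq\frac1r H^{\max}(x,P(x))=\frac1r\big(L(u)+c(v)\big).
\]
It has $v=0$ exactly when $x\le x^\flat$, where $x^\flat L'((r-\mu)x^\flat)=c'(0)$. For $x\ne x^\flat$, the Hamiltonian is $C^4$ near the rest point and $\Xi,P$ are $C^3$. At such rest points we define
\begin{equation}\label{AS}
\alpha\doteq-b_\xi>0,\qquad \omega\doteq\frac{g_\xi}{b_\xi},\qquad A\doteq\mu\,\Xi+h\,\omega,\qquad S\doteq\Xi-W' ,
\end{equation}
all regarded as functions of $x$.

\begin{lemma}\label{lem:signs}
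If $x<x^\flat$, then $P=1$, $\omega=0$ and $A=rS=\mu\,\Xi>0$. If $x>x^\flat$, then $-P/x<\omega<0$, and $A$ and $S$ have respectively the signs of
\begin{equation}\label{Sigma}
\mu c''(v)-(\lambda+v)m^2L''(u),\qquad
\Sigma\doteq\mu(\rho+v)c''(v)-(\lambda+v)\big[c'(v)+(r-\mu)m^2L''(u)\big].
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{Hx}, $rW'=(r-\mu)\Xi-hP'$. Hence $rS=\mu\,\Xi+hP'$, where $h=(k+v)x\,\Xi/P$. This gives the first claim. For $x>x^\flat$ we have $g_\xi=Px/c''$ and $b_\xi=-1/(P^2L'')-x^2/c''$. Together with \eqref{rest}, this yields
\[
\frac{x\omega}{P}=-\frac{m^2L''}{c''+m^2L''},\qquad \frac{xP'}{P}=-\frac{m\phi'}{\rho+v+m\phi'},\qquad m\phi'=\frac{c'+(r-\mu)m^2L''}{c''}.
\]
Substitution into $A$ and $rS$ gives \eqref{Sigma}.
\end{proof}

\begin{remark}\label{rem:MN}
In \cite[Definition 3.3]{MN}, the constant devaluation rate minimizes $L\big(\rho(r-\mu)x/(\rho+v)\big)+c(v)$, so it takes its own effect on the price into account. In \eqref{rest} the price is taken as given, as the third equation in \eqref{HJ} requires. The two definitions agree when neither uses devaluation, but not in general. In particular our $S$ can vanish, and the uniform lower bound on the length of a step in \cite[Lemma 3.9]{MN} has no analogue here.
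\end{remark}

\section{Staircase solutions of the deterministic system}
\begin{definition}\label{def:stair}
Let $(x^*,B,\theta)\in\cR$ and $x^*=y_0>y_1>\dots>y_N>y_{N+1}=0$, with $N\ge0$. A pair $(\bar V,\bar p)$ on $[0,x^*]$ is a \emph{staircase with steps} $y_1,\dots,y_N$ if
\begin{itemize}
\item[(i)] it is a rising arc on each $]y_{j+1},y_j[$, is continuous at $0$ and $x^*$, and satisfies \eqref{BC};
\item[(ii)] at each step $\bar V$ is continuous, and
\[
\bar V(y_j)=W(y_j),\qquad \bar p(y_j-)=\bar p(y_j)=P(y_j)>\bar p(y_j+)>0 .
\]
\end{itemize}
It is \emph{regular} if at each step
\[
y_j\ne x^\flat,\qquad A(y_j)>0,\qquad S(y_j)>0,\qquad \bar V'(y_j+)\ne W'(y_j).
\]
\end{definition}

Since $H^{\max}_p<0$, the point $(y_j,W(y_j),\bar p(y_j+))$ belongs to $\cR$. So the arc on the right of a step continues through the step. By Lemma~\ref{lem:signs}, for steps below $x^\flat$ regularity reduces to the last condition.

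A staircase is a deterministic equilibrium, in which the debt rises to the next step and stays there, or else reaches $x^*$. The verification is that of \cite{BMNP,MN}. Along any controlled trajectory, $\frac{d}{dt}(e^{-rt}\bar V)+e^{-rt}(L+c)\ge0$ a.e., with equality for the feedback. This also holds on the set where $x(t)=y_j$, because there $\dot x=0$ a.e.\ and so $L+c\ge H(y_j,\Xi,P)=rW$. Along the feedback trajectory the price is bounded and solves $\dot p=(\rho+v)p-\rho$, which gives the pricing formula.

\subsection{Backward solutions from a rest point}
Fix $\bar y\neq x^\flat$ with $A(\bar y)>0$. Since $b_\xi<0$, we may use $(x,b,\pi)$, with $\pi\doteq p-P(x)$, as coordinates in place of $(x,\xi,p)$ near the rest point at $\bar y$. Set $V=H/r$. Taylor's formula gives
\begin{equation}\label{taylor}
g=\omega_1 b+\gamma\pi,\qquad K=h_2b^2,\qquad r(V-W)=-h_1\pi-h_2b^2 .
\end{equation}
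Here $\omega_1,\gamma$ are $C^1$, $\omega_1=\omega$ at rest points, and $\gamma,h_1,h_2$ lie between positive constants. To check the sign of $\gamma$, note that at rest points $b_p\ge-(k+v)x/P$, so that
\[
\gamma=g_p-\omega b_p\ge(\rho+v)-(k+v)>0 .
\]
Along any arc in a small neighborhood of the rest point we therefore have
\begin{equation}\label{Kprime}
K'=H^{\max}_x-r\xi+H^{\max}_p\,\frac gb=-A_1-\gamma_1\frac{\pi}{b},
\end{equation}
where $A_1,\gamma_1$ lie between positive constants, because $A_1=A$ at rest points.

\begin{lemma}\label{lem:chart}
There are $\eta_0,b_1>0$ and a family of pairwise disjoint curves $b\mapsto(x(b),b,\pi(b))$, $0\le b\le b_1$, depending continuously on a \emph{label} $(y,\zeta)$ near $(\bar y,0)$, such that
\[
x(b)=y+O(b^2),\qquad \pi(b)=\zeta+O(b^2).
\]
The part of each curve where $b>0$ and $\pi\ge-\eta_0b$ is a rising arc, with $dx/db<0$. Moreover:
\begin{itemize}
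\item[(i)] If $\zeta<0$, then $V>W$ at the right end of this arc.
\item[(ii)] If $\zeta>0$, then $K\to0$, $b\to0$ and $g$ has a positive limit as $x\to y-$.
\item[(iii)] If $\zeta=0$, the arc tends to the rest point at $y$. With coefficients evaluated at $y$,
\begin{equation}\label{expand}
\frac{dx}{db}=-\frac{b}{\alpha A}+O(b^2),\qquad V'-\Xi(x)=-\frac b\alpha+O(b^2),\qquad p'=\omega+O(b).
\end{equation}
If $S(y)>0$, no other rising arc tends to this rest point from the left.
\end{itemize}
\end{lemma}
\begin{proof}
By \eqref{Gamma} and $p'=g/b$, along an arc we have $b^2b'=-\Delta$, where
\[
\Delta\doteq-b_\xi(\mu\xi b+hg)-b\Big(bb_x+gb_p+\frac{b_\xi\xi g}{p}\Big)=\alpha\,(Ab+h\gamma\pi)+O(b^2+\pi^2).
\]
Choose $\eta_0$ so small that $\Delta$ is bounded below by a positive multiple of $b+|\pi|$ in the convex cone $\{b\ge0,\ \pi\ge-\eta_0b\}$, near the rest point. In this cone, for $b>0$, the equations of a rising arc are equivalent to
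\begin{equation}\label{bODE}
\frac{dx}{db}=-\frac{b^2}{\Delta},\qquad \frac{d\pi}{db}=-\frac{bg-P'b^2}{\Delta}.
\end{equation}
The numerators are $O(b(b+|\pi|))$ and their gradients are $O(b+|\pi|)$. Hence the right hand sides are $O(b)$ and Lipschitz in the cone. Extend them by replacing $\pi$ with $\max\{\pi,-\eta_0b\}$. The curves are the solutions with data $(y,\zeta)$ at $b=0$.

If $b_1$ is small, $\pi+\eta_0b$ increases along each curve. Thus a curve with $\zeta\ge0$ stays in the cone, and (ii) and \eqref{expand} follow. A curve with $\zeta<0$ enters the cone at a small $b>0$. At that point $\pi=-\eta_0b$, and \eqref{taylor} gives $V>W$.

Finally, let $S(y)>0$ and consider any rising arc tending to the rest point from the left. Then $V'\to\Xi(y)>W'(y)$, so $V<W$ near $y$. By \eqref{taylor}, $\pi\ge-Cb^2$. The arc therefore lies in the cone near $y$, and uniqueness for \eqref{bODE} applies.
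\end{proof}

\subsection{Continuation to the origin}
The next lemma does not require $V\le W$.

\begin{lemma}\label{lem:origin}
Suppose that at some point $x_0$ a rising arc satisfies $x_0V'\le c'(0)$, $p\le1$ and $\Gamma<\mu$. Then it extends to $]0,x_0]$, with $V(0+)=0$ and $p(0+)=1$.
\end{lemma}
\begin{proof}
Let $]x_1,x_0]$ be the maximal interval on which the arc exists and $\Gamma<\mu$. There $V'$ is increasing by \eqref{Gamma}, so $v=0$. The function $q=1-p$ solves $bq'=\rho q$, and is therefore nonnegative and nondecreasing. It follows that $V'/p$ and $u$ are nondecreasing. Using $\rho/p=\rho+bq'/p$, we get almost everywhere
\[
b'=\rho-k+\Gamma-\frac{u'}p<r,\qquad bq''=(\rho-b')q'\ge0 .
\]
Thus $\Gamma=(2\rho q+kxq')/p$ is nondecreasing, and $0\le\Gamma\le\Gamma(x_0)<\mu$.

Assume $x_1>0$. The functions $V,V',p$, and hence $b$, have limits at $x_1$. If $b(x_1+)=0$, then $b\le r(x-x_1)$, and \eqref{Gamma} forces $V'(x_1+)=0$. But then $b(x_1+)=(\rho/p-k)x_1>0$. So $b(x_1+)>0$. By \eqref{Gamma} and \eqref{Hx}, the limits of $V'$ and $V$ are positive. The arc then continues past $x_1$ with $\Gamma<\mu$, a contradiction.

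Hence $x_1=0$. Since $b\le Cx$, the equation $bq'=\rho q$ gives $q(0+)=0$. By \eqref{Hx}, $V(0+)=0$.
\end{proof}

\section{Staircases as vanishing viscosity limits}
\begin{theorem}\label{thm:real}
Assume $r>\mu>0$, $\lambda\ge0$ and {\rm(A1)--(A2)}. Let $(\bar V,\bar p)$ be a regular staircase with steps $y_1,\dots,y_N$. Then for every sufficiently small $\sigma>0$ the problem \eqref{HJ}--\eqref{BC} has a solution $(V_\sigma,p_\sigma)$ such that, as $\sigma\to0$,
\[
V_\sigma\to\bar V\ \text{ uniformly on }[0,x^*],\qquad (V_\sigma,p_\sigma)\to(\bar V,\bar p)\ \text{ in }C^1_{\rm loc}\big(]0,x^*]\setminus\{y_1,\dots,y_N\}\big).
\]
\end{theorem}

For the proof we regard \eqref{HJ} as a locally Lipschitz Cauchy problem. With $\eps=\sigma^2/2$, $\xi=V'$ and $w=p'$, it reads
\begin{equation}\label{fast}
\eps x^2\xi'=rV-H-2\iota\eps x\xi,\qquad \eps x^2w'=g-(b+2\iota\eps x)w .
\end{equation}
We write $Z=(V,p)$ and $\bar Z=(\bar V,\bar p)$. Below, $Z_n=(V_n,p_n)$ solves \eqref{fast} with $\sigma=\sigma_n\to0$, and $K_n(x)\doteq K(x,Z_n(x))$. The following form of Tikhonov's theorem \cite{Ti} is proved in the Appendix.

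\begin{lemma}\label{lem:tik}
Let $(z_n,Z_n(z_n))\to(z,Z_0)\in\cR$ and $V_n'(z_n)\to\xi$, and let $p_n'(z_n)$ be bounded. Suppose that $\xi<F^+(z,Z_0)$ and that the rising arc through $(z,Z_0)$ exists on $[z,z']$. Then $Z_n$ exists on $[z_n,z']$ for large $n$. It converges to this arc uniformly, and in $C^1$ on compact subsets of $]z,z']$. If $\xi>F^-(z,Z_0)$, the same holds to the left of $z$ with the falling arc.
\end{lemma}

\subsection{Passage through a step}
Let $\bar y$ be a step of the regular staircase and $p_+=\bar p(\bar y+)$. Let $(\tilde V,\tilde p)$ be the arc on the right of $\bar y$, continued through $\bar y$. We choose constants in the following order.

Take $\eta>0$ with $p_*\doteq p_+-4\eta>0$ and $p_++4\eta<P(\bar y)$, and take $p^*\in\,]1,\rho/k[$. Fix $M>0$ such that
\begin{equation}\label{M}
H(x,\pm M,p)\le-1\qquad\text{for $x$ near $\bar y$ and }p\in[p_*,p^*].
\end{equation}
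Since $S(\bar y)>0$, we can fix $\xi_0\in\,]W'(\bar y),\Xi(\bar y)[$. Let $\cN$ be an open neighborhood of the rest point at $\bar y$ in which \eqref{taylor}--\eqref{Kprime} hold, $\xi>\xi_0$ and $|p-P(\bar y)|<\eta$.

The function $K(\bar y,W(\bar y),\cdot)$ is strictly decreasing and vanishes at $P(\bar y)$. Hence there are $\kappa,\nu>0$ such that, whenever $|x-\bar y|\le\nu$ and $|V-W(\bar y)|\le\nu$, we have \eqref{M} and
\begin{gather}
V>0,\qquad W'(x)<\xi_0,\qquad K(x,V,p^*)<0,\qquad K(x,V,p_*)>2\kappa,\label{nu1}\\
p\in[p_*,p^*],\quad 0\le K\le2\kappa,\quad F^-\le\xi\le F^+\quad\Longrightarrow\quad(x,\xi,p)\in\cN.\label{nu2}
\end{gather}

Next let $J=[x_-,x_+]=[\bar y-\ell,\bar y+\ell]\subset\,]0,x^*[$ contain no other step. We take $\ell$ so small that $(1+6M)\ell<\nu$ and the following hold.
\begin{itemize}
\item[(J1)] Every arc through a point with $x\in J$, $|V-W(\bar y)|\le\nu$, $p\in[p_*,p^*]$ and $K\ge\kappa$ exists on all of $J$, and its price varies there by less than $\eta$.
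\item[(J2)] On $J$ we have $|\tilde p-p_+|<\eta$. The function $W-\tilde V$ vanishes only at $\bar y$, where it changes sign.
\item[(J3)] If a rising arc has $p(x_+)=\tilde p(x_+)$ and $|V(x_+)-W(\bar y)|\le4M\ell$, then it exists on $J$ and $V-\tilde V$ has constant sign there.
\item[(J4)] On $[x_-,\bar y[$ the staircase lies in $\cN$ and is the arc with label $(\bar y,0)$, with $b<b_1$.
\end{itemize}
Here (J1) follows from compactness, (J2) from transversality, and (J4) from Lemma~\ref{lem:chart}(iii). For (J3), Gronwall's lemma shows that the difference $D$ of the two arcs satisfies $|D(x)-D(x_+)|\le(e^{C\ell}-1)|D(x_+)|$.

Finally let $Q=[\bar y-\delta,\bar y+\delta]\times[-\delta,\delta]$, with $\delta<\ell$ small. Each arc with label in $Q$ crosses $x=x_-$, has $|V(x_-)-W(\bar y)|\le2M\ell$, and lies in $\cN$ from $x_-$ to its right end. The map
\[
\Theta:Q\to\R^2,\qquad \Theta(y,\zeta)\doteq\text{the value of $(V,p)$ at $x_-$},
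\]
is continuous and injective. By invariance of domain it is a homeomorphism onto a neighborhood of $\bar Z(x_-)$.

We shall use the following property.
\begin{itemize}
\item[(D)] A rising arc through a point with $z\in J$, $|V-W(\bar y)|\le4M\ell$, $p\in[p_*,p^*]$ and $V>W(z)$ extends to $[z,x_+]$.
\end{itemize}
Indeed, while $K<\kappa$ the arc lies in $\cN$. So $V-W$ increases, and by \eqref{taylor} $\pi$ stays below a negative constant. By \eqref{Kprime}, $K'>0$ when $K$ is small. Thus $K$ stays away from zero. Once $K\ge\kappa$, (J1) applies.

A solution of \eqref{fast} with $Z(x_-)\in\Theta(Q)$ is called \emph{confined} if it exists on $J$ and satisfies
\[
|V'|\le M,\qquad p_*\le p\le p^*\qquad\text{on }J.
\]
It is \emph{strictly confined} if these inequalities are strict. A confined solution has $|V-W(\bar y)|\le4M\ell$ on $J$.

\begin{proposition}\label{prop:pass}
Let $Z_n(x_-)\in\Theta(Q)$ converge to $\Theta(y,\zeta)$. Assume that $0\le V_n'(x_-)\le\xi^\sharp(x_-,p_n(x_-))$ and that $p_n'(x_-)$ is bounded.
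\begin{itemize}
\item[(a)] If $\zeta<0$, then for large $n$ the solution $Z_n$ is strictly confined and $p_n(x_+)>\bar p(x_+)+\eta/2$.
\item[(b)] If $\zeta>0$, then for large $n$ it is not confined.
\item[(c)] If $\zeta=0$ and all $Z_n$ are confined, then a subsequence converges in $C^1_{\rm loc}(]y,x_+])$ to a rising arc with $V(y+)=W(y)$. If in addition $p_n(x_+)\ge\bar p(x_+)-\eta$, the terms of this subsequence are eventually strictly confined.
\end{itemize}
\end{proposition}

\begin{proof}
{\bf 1.} Let $\zeta<0$. By Lemma~\ref{lem:chart}(i) and (D), the arc with this label extends to $J$. It lies in $\cN$ at least until $K$ reaches $\kappa$, so (J1) gives $p>P(\bar y)-2\eta$. By \eqref{nu1}, $p<p^*$. Lemma~\ref{lem:tik} shows that $Z_n$ converges to this arc. By \eqref{M}, $V_n''>0$ wherever $|V_n'|=M$. Since $|V_n'|<M$ at both ends of $J$, the same holds throughout $J$. This proves (a).

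In the rest of the proof $\zeta\ge0$ and all $Z_n$ are confined. By Lemma~\ref{lem:tik},
\begin{equation}\label{left}
Z_n\text{ converges on $[x_-,y[$, and in $C^1_{\rm loc}(]x_-,y[)$, to the rising arc with label }(y,\zeta).
\end{equation}
Passing to a subsequence, we assume that $V_n\to V$ uniformly on $J$ and that $p_n(x_+)$ converges.

\medskip
{\bf 2.} Call $(z,\xi,p)$ a \emph{tame limit} if, along a subsequence, $(z_n,V_n'(z_n),p_n(z_n))\to(z,\xi,p)$ with $p_n'(z_n)$ bounded. By the mean value theorem, every subinterval of $J$ contains a tame limit of any given subsequence. We claim that every tame limit with $x_-<z<x_+$ satisfies
\begin{equation}\label{tame}
K\ge0,\qquad F^-\le\xi\le F^+,
\end{equation}
where $K$ and $F^\pm$ are evaluated at $(z,V(z),p)$.

Use the variable $s=(x-z_n)/\eps_n$. The second equation in \eqref{fast} is linear in $w$ with bounded coefficients. So $p_n'$ is bounded, and $p_n\to p$, on bounded $s$-intervals. Hence $V_n'$ converges to a solution of
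\[
z^2\,\frac{d\xi}{ds}=rV(z)-H(z,\xi,p)
\]
which is bounded on the whole line. The right hand side is positive outside $[F^-,F^+]$, and is positive everywhere if $K<0$. This proves \eqref{tame}.

We also note that
\begin{equation}\label{Kn}
K_n'=H_x^{\max}-rV_n'+H_p^{\max}\,p_n',
\end{equation}
where the first two terms are bounded and $H_p^{\max}$ is below a negative constant.

\medskip
{\bf 3.} We prove (b) by contradiction. Let $\zeta>0$. By \eqref{Kn} there is $\Lambda>0$ such that $K_n'\le-1$ wherever $p_n'\ge\Lambda$. Along the arc in \eqref{left} we have $K\to0$, $g\to g_0>0$ and $p'\to+\infty$ as $x\to y$. Choose $z_0\in\,]x_-,y[$ with $p'>\Lambda+1$ on $[z_0,y[$. Let $z_n$ be the first point after $z_0$ where $p_n'=\Lambda$, and let $z_n=x_+$ if there is none. Then $\liminf z_n\ge y$, and $K_n'\le-1$ on $[z_0,z_n]$.

If $\limsup z_n>y$, there would be a tame limit to the right of $y$ with $K<0$. Therefore $z_n\to y$, and the points $z_n$ give a tame limit with $K\le0$. By \eqref{tame}, it has $K=0$ and $\xi=\xi^\sharp$. Since $K$ is strictly monotone in $p$, this limit is the endpoint of the arc, where $b=0$ and $g=g_0$. Now \eqref{fast} gives $p_n''(z_n)>0$ for large $n$ in the subsequence. This contradicts the definition of $z_n$.

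\medskip
{\bf 4.} From now on $\zeta=0$, so $V(y)=W(y)$. We first observe:
\begin{equation}\label{far}
\text{a tame limit in $]x_-,x_+[$ with $K\ge\kappa$ has }\xi=F^-.
\end{equation}
Otherwise, by (J1) and Lemma~\ref{lem:tik}, a subsequence would converge to a falling arc all the way back to $x_-$, contrary to \eqref{left}.

Fix $z\in\,]y,x_+[$. We claim that \emph{some tame limit in $]y,z[$ has $\xi=F^-$ and satisfies either $K\ge\kappa$, or $K>0$ and $V>W$.} In view of \eqref{far}, in steps 5--7 we may assume that all tame limits in $]y,z[$ have $K<\kappa$. By \eqref{nu2} and \eqref{tame} they all lie in $\cN$.

\medskip
{\bf 5.} We show that $V>W$ on $]y,z]$. On any compact subinterval of $]y,z[$ we have $K_n\le2\kappa$ for large $n$. Indeed, the mean value theorem gives points on both sides of the subinterval where $p_n'$ is bounded, and hence $K_n<2\kappa$ for large $n$. If $K_n$ exceeded $2\kappa$ between them, it would have an interior maximum there. By \eqref{Kn}, these maximum points would give a tame limit with $K\ge2\kappa$.

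By \eqref{nu2} and compactness, $rV-H$ has a positive lower bound when $K\le2\kappa$ and $-M\le\xi\le\xi_0$. Suppose $V_n'\le\xi_0$ at a point of a compact subinterval of $]y,z[$. By \eqref{fast}, $V_n'$ then falls below $-M$ within a distance $O(\eps_n)$ to the left, which is impossible for large $n$. Thus $V'\ge\xi_0>W'$ a.e.\ on $]y,z[$, as required. By \eqref{taylor}, every tame limit in $]y,z[$ with $H=rV$ therefore has $\pi<0$.

\medskip
{\bf 6.} No tame limit in $]y,z[$ has $K>0$ and $\xi>F^-$. Otherwise a subsequence converges, on the left of this point, to a falling arc. As long as $x>y$, this arc consists of tame limits. So it lies in $\cN$ and has $\pi<0$ and $b<0$. By \eqref{Kprime}, $K$ increases as $x$ decreases. The arc thus stays in a compact subset of $\cR$ and continues to the left of $y$. By Lemma~\ref{lem:tik}, this contradicts \eqref{left}.

\medskip
{\bf 7.} It remains to exclude that all tame limits in $]y,z[$ have $K=0$. In that case they all have $b=0$ and $g=\gamma\pi<0$. Take $[z_1,z_2]\subset\,]y,z[$ and put $\Lambda=3p^*/(z_2-z_1)$. By \eqref{fast} and compactness there is $\delta_1>0$ such that, for large $n$,
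\[
p_n''\le-\delta_1/\eps_n\qquad\text{at all points of $[z_1,z_2]$ where }|p_n'|\le\Lambda .
\]
These points must then form a single interval of length $O(\eps_n)$. But the mean value theorem provides such points in both the first and the last third of $[z_1,z_2]$. This contradiction proves the claim of step 4.

\medskip
{\bf 8.} By the claim, (J1), (D) and Lemma~\ref{lem:tik}, a subsequence converges in $C^1([z,x_+])$ to a rising arc. This is the unique rising arc with value $\lim Z_n(x_+)$ at $x_+$. The argument applies to every subsequence and every $z$. So the sequence fixed in step 1 converges to this arc in $C^1_{\rm loc}(]y,x_+])$. Its first component is $V$, whence $V(y+)=W(y)$.

Now assume $p_n(x_+)\ge\bar p(x_+)-\eta>p_+-2\eta$. At $x_-$ and $x_+$ the confining inequalities are strict for large $n$. At an interior point, $|V_n'|=M$ would be an extremum of $V_n'$ with $V_n''>0$. Likewise $p_n=p^*>1$ would be a maximum of $p_n$ with $g>0$, hence with $p_n''>0$. Both are impossible. Finally, interior points where $p_n=p_*$ would give a tame limit in $]x_-,x_+[$ with $K>2\kappa$. By \eqref{far}, (J1) and Lemma~\ref{lem:tik} we would get $\lim p_n(x_+)\le p_*+\eta=p_+-3\eta$, a contradiction. This proves (c).
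\end{proof}

\subsection{Construction of the viscous solutions}
We use the homotopy, excision and product properties of the Brouwer degree \cite{De}.

\begin{proof}[Proof of Theorem~\ref{thm:real}]
{\bf 1.} We begin with a two-parameter family of solutions near the origin. Put $q=1-p$ and let a dot denote $x\,d/dx$. Where $u=v=0$, the system is
\[
\eps\ddot V+\beta\dot V=rV,\qquad \eps\ddot q+\beta\dot q=\rho q,\qquad \beta\doteq\frac{\rho}{1-q}-k+(2\iota-1)\eps .
\]
Since $r>\mu>0$, there is $q_0\in\,]0,1/2[$ such that $(r-\mu)/2\le\beta<r-\eps$ for $|q|\le q_0$ and small $\eps$. We obtain solutions by setting $\dot V=R_2V$, where
\[
\dot q=R_1q,\qquad \eps\dot R_1=\rho-\beta R_1-\eps R_1^2,\qquad \eps\dot R_2=r-\beta R_2-\eps R_2^2 .
\]
Let $\bar R=2\rho/(r-\mu)$. The square $1\le R_1,R_2\le\bar R$ is forward invariant while $|q|\le q_0$. For $q=0$ it contains one equilibrium, which has two stable directions in the plane $q=0$ and one unstable direction transversal to it. The unstable manifold is a continuous graph over $q\in[-q_0,q_0]$ with values in the square.

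For $a_0>0$ this gives solutions $Z_\sigma(\cdot\,;s)$ on $]0,a_0]$, depending continuously on $s=Z(a_0)$, where $V(a_0)>0$ and $|q(a_0)|\le q_0$. Along them $V/x$ and $|q|/x$ are nondecreasing. Hence
\begin{equation}\label{start}
V(0+)=0,\qquad p(0+)=1,\qquad 0<V'\le\bar R\,\frac{V(a_0)}{a_0},\qquad |p'|\le\bar R\,\frac{q_0}{a_0}.
\end{equation}
By \eqref{Hx}, $x\bar V'/\bar V\ge r/(\rho/\bar p-k)$, and this bound tends to $r/(r-\mu)>1$ as $x\to0$. So $\bar V(x)=o(x)$. Fix $a_0$ small, below all steps, and restrict $s$ to a small disc about $\bar Z(a_0)$. Then $V'$ is so small that indeed $u=v=0$, and in particular $V'\le\xi^\sharp$. Also $K>0$ on $]0,a_0]$, locally uniformly in $x$ and uniformly in $\sigma,s$, because $V/x$ is small while
\[
H^{\max}(x,p)\ge H\big(x,L'(0)/2,p\big)=(\rho/p-k)\,x\,L'(0)/2 .
\]
We continue these solutions of \eqref{fast} to the right, as long as they exist with $p>0$.

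\medskip
{\bf 2.} Let $a\in[a_0,x^*]$ not be a step. We say that $a$ is \emph{reached} if there are a bounded open neighborhood $U$ of $\bar Z(a)$, with $\{a\}\times\overline U\subset\cR$, and for all small $\sigma$ bounded open sets $\Omega_\sigma$ of parameters, such that $Z_\sigma(\cdot\,;s)$ exists on $]0,a]$ for $s\in\overline\Omega_\sigma$ and the following hold.
\begin{itemize}
\item[(R1)] The map $Z_\sigma(a;\cdot)$ sends $\overline\Omega_\sigma$ into $\overline U$ and $\partial\Omega_\sigma$ into $\partial U$. Its degree at $\bar Z(a)$ is not zero.
\item[(R2)] On $\overline\Omega_\sigma$ we have $0\le V'(a)\le\xi^\sharp(a,p(a))$, and $p'(a)$ is bounded uniformly in $\sigma$.
\item[(R3)] If $\sigma_n\to0$, $s_n\in\overline\Omega_{\sigma_n}$ and $Z_n(a)\to\bar Z(a)$, then $Z_n\to\bar Z$ on $[0,a]$ in the sense of the theorem.
\end{itemize}
By excision, $U$ may be replaced by any smaller open neighborhood, and $\Omega_\sigma$ by its preimage.

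The point $a_0$ is reached. Indeed, the map in (R1) is the identity, and (R2) was shown in step 1. For (R3), apply Lemma~\ref{lem:tik} to subsequences, starting at any $z\in\,]0,a_0[$. The limit is a rising arc ending at $\bar Z(a_0)$, hence equal to $\bar Z$. Near $0$ we use \eqref{start}.

\medskip
{\bf 3.} Suppose that $a$ is reached and that $[a,a']\subset[a_0,x^*]$ contains no step. Shrink $U$ so that the flow $\Phi$ along rising arcs from $a$ to $a'$ is a homeomorphism on a neighborhood of $\overline U$. By (R2) and Lemma~\ref{lem:tik},
\[
Z_\sigma(a';s)-\Phi\big(Z_\sigma(a;s)\big)\to0\qquad\text{uniformly for }s\in\overline\Omega_\sigma .
\]
Thus $Z_\sigma(a';\cdot)$ stays a fixed distance away from $\bar Z(a')$ on $\partial\Omega_\sigma$, and has nonzero degree at $\bar Z(a')$. Restricting to the preimage of a small disc gives (R1) at $a'$. The same lemma gives (R2) and (R3). So $a'$ is reached.

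\medskip
{\bf 4.} Let $\bar y$ be a step, with $J=[x_-,x_+]$ and $Q$ as in Section 4.1 and $x_->a_0$. Suppose that $x_-$ is reached. We show that $x_+$ is reached.

Decreasing $\delta$, we may take $U=\Theta(\operatorname{int}Q)$. Each $s\in\overline\Omega_\sigma$ then has a label $(y,\zeta)=\Theta^{-1}(Z_\sigma(x_-;s))$. The label map sends $\partial\Omega_\sigma$ into $\partial Q$ and has nonzero degree at $(\bar y,0)$. Define $T=(T_1,T_2)$ on $\overline\Omega_\sigma$ by
\[
T_2=\max\{p(x_+)-\bar p(x_+),\,-\eta\},\qquad T_1=\Big(1+\frac{T_2}{\eta}\Big)\big(V(x_+)-\bar V(x_+)\big)
\]
if the solution is confined, and by $T=(0,-\eta)$ otherwise. The following facts hold for all small $\sigma$. Each follows by applying Proposition~\ref{prop:pass} to a sequence of supposed counterexamples with convergent labels.
\begin{itemize}
\item[(i)] A confined solution with $p(x_+)\ge\bar p(x_+)-\eta$ is strictly confined.
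\item[(ii)] If $\zeta=-\delta$ then $T_2>0$. If $\zeta=\delta$ then $T_2<0$.
\item[(iii)] If $y=\bar y\pm\delta$ and $T_2=0$, then $T_1$ has the sign of $W(y)-\tilde V(y)$.
\end{itemize}
For (iii), parts (a) and (b) show that the limit label has $\zeta=0$. Part (c) gives a limit arc with $V(y+)=W(y)$ and $p(x_+)=\tilde p(x_+)$, to which (J3) applies.

For fixed $\sigma$, the set of confined parameters is closed, since the linear equation for $p'$ prevents blow-up. The set of strictly confined parameters is relatively open. By (i), $T$ is therefore continuous.

By (J2) there is $\varsigma\in\{-1,1\}$ such that $W(y)-\tilde V(y)$ has the sign of $\varsigma(y-\bar y)$. By (ii) and (iii), the two linear homotopies
\[
(T_1,T_2)\ \sim\ \big(\varsigma(y-\bar y),\,T_2\big)\ \sim\ \big(\varsigma(y-\bar y),\,-\zeta\big)
\]
have no zeros on $\partial\Omega_\sigma$. Hence $\deg(T,\Omega_\sigma,0)\ne0$.

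Next, consider confined solutions with $\sigma_n\to0$ and $Z_n(x_+)\to\bar Z(x_+)$. By Proposition~\ref{prop:pass}, any limit $(y,\zeta)$ of their labels has $\zeta=0$ and $\tilde V(y)=W(y)$. By (J2),
\begin{equation}\label{back}
\text{the labels converge to }(\bar y,0),\qquad\text{that is,}\quad Z_n(x_-)\to\bar Z(x_-).
\end{equation}
Consequently there is a disc $U'$ about $\bar Z(x_+)$, of radius less than $\eta/2$, such that for small $\sigma$ no $s\in\partial\Omega_\sigma$ gives a confined solution with $Z(x_+)\in\overline{U'}$. Let $\Omega'_\sigma$ consist of the $s\in\Omega_\sigma$ which give confined solutions with $Z(x_+)\in U'$. This set is open by (i), contains all zeros of $T$, and its boundary is mapped into $\partial U'$. On its closure, $T$ differs from $Z(x_+)-\bar Z(x_+)$ only by a positive factor in the first component. This proves (R1) at $x_+$.

Property (R2) follows from the $C^1$ convergence at $x_+$ in Proposition~\ref{prop:pass}(c). Property (R3) follows from \eqref{back}, (R3) at $x_-$, Lemma~\ref{lem:tik}, Proposition~\ref{prop:pass}(c) and the bound $|V'|\le M$ on $J$.

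\medskip
{\bf 5.} After finitely many applications of steps 3 and 4, the point $x^*$ is reached. By (R1), for every small $\sigma$ some parameter gives $Z_\sigma(x^*)=(B,\theta)$. By (R3), these solutions converge as stated. They are Lipschitz by \eqref{start}. We have $V'>0$, since at a first zero of $V'$ the equation would give $V''>0$. Finally $p\le1$, since an interior maximum with $p>1$ would have $g>0$ and thus $p''>0$.
\end{proof}

\section{The number of equilibria}
\subsection{Failure of uniqueness for all costs}
\begin{theorem}\label{thm:two}
Assume $r>\mu>0$, $\lambda\ge0$ and {\rm(A1)--(A2)}. There is a nonempty open set of data $(x^*,B,\theta)$ such that, for each of them, \eqref{HJ}--\eqref{BC} has at least two solutions for every sufficiently small $\sigma>0$. The two families have different limits as $\sigma\to0$.
\end{theorem}
\begin{proof}
Fix $y\in\,]0,x^\flat[$ and consider the rising arc through $(y,W(y),1-q)$, with $q>0$ small. At this point $v=0$, and by \eqref{taylor} $b$ is of exact order $\sqrt q$. Hence $p'=-\rho q/b=O(\sqrt q)$ and $V'=\Xi(y)+O(\sqrt q)$. For small $q$ we thus have at $y$
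\[
\Gamma<\mu,\qquad yV'<c'(0),\qquad p<1,\qquad V'>W'.
\]
Take $(x^*,B,\theta)$ in a small neighborhood of a point of this arc slightly to the right of $y$. The backward solution from these data crosses the graph of $W$ at a point $y_1<x^\flat$ where the same four inequalities hold. By Lemma~\ref{lem:origin} it is a staircase with no steps.

Now replace it, on the left of $y_1$, by the arc with label $(y_1,0)$. Near that rest point $g=\rho\pi$ and $P'=0$, so \eqref{bODE} gives $p\equiv1$ and $\Gamma=0$. By Lemmas~\ref{lem:origin} and~\ref{lem:signs} we obtain a regular staircase with one step. Theorem~\ref{thm:real} applies to both staircases.
\end{proof}

\subsection{Unboundedly many equilibria for fixed data}
\begin{theorem}\label{thm:many}
Let $r>\mu>0$ and $\lambda>0$, and let $L$ satisfy {\rm(A1)}. Among the costs satisfying {\rm(A2)} there is a nonempty set $\mathcal C$, open for the $C^4([0,1])$ seminorm and containing cubic polynomials, with the following property. For each $c\in\mathcal C$ there is a nonempty open set of data $(x^*,B,\theta)$ for each of which:
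\begin{itemize}
\item[(i)] there is a strictly decreasing sequence $(y_j)_{j\ge1}$ such that, for every $N\ge1$, the points $y_1,\dots,y_N$ are the steps of a regular staircase;
\item[(ii)] each of these staircases is the limit of solutions of \eqref{HJ}--\eqref{BC}, as in Theorem~\ref{thm:real};
\item[(iii)] for every $N$ there is $\sigma_N>0$ such that \eqref{HJ}--\eqref{BC} has at least $N$ solutions whenever $0<\sigma<\sigma_N$.
\end{itemize}
The data can be chosen with $B<W(x^*)$ and $\theta<P(x^*)$.
\end{theorem}

The proof has two ingredients. Near a zero of $S$, the backward concatenation never ends. For suitable costs, it can also be stopped after any step, by continuing the last arc to the origin.

\begin{lemma}\label{lem:return}
Let $x_s>x^\flat$ satisfy $A(x_s)>0$ and $S(x_s)=0$, with $S>0$ on a right neighborhood of $x_s$. For all $y>x_s$ close to $x_s$, the arc with label $(y,0)$ meets the graph of $W$ again at a point $\tau(y)\in\,]x_s,y[$, where $V'<W'$ and $p<P$. Moreover,
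\begin{equation}\label{tau}
\tau(y)=y-\frac{9\alpha(y)}{8A(y)}\,S(y)^2+O\big(S(y)^3\big).
\end{equation}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:chart} at $\bar y=x_s$, and evaluate $\alpha,A,S$ at $y$. By \eqref{expand},
\[
(V-W)'=S-\frac b\alpha+O(b^2),\qquad y-x=\frac{b^2}{2\alpha A}+O(b^3).
\]
Integration with respect to $b$ gives
\[
V-W=-\frac{b^2}{\alpha A}\Big(\frac S2-\frac{b}{3\alpha}+O(Sb+b^2)\Big).
\]
For small $S>0$ this has a zero at $b=\frac32\alpha S+O(S^2)$, where $(V-W)'=-S/2+O(S^2)<0$. At that point $V=W$ and $K>0$, so $p<P$. Formula \eqref{tau} follows. Since $S(y)\le C(y-x_s)$, it gives $\tau(y)>x_s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
{\bf 1.} Choose $m_0>0$ so small that $L'>km_0L''$. In this step the derivatives of $L$ are evaluated at $(r-\mu)m_0$. Define
\[
c^0(v)=c_1v+\frac{c_2}{2}v^2+\frac{c_3}{6}v^3,\qquad c_1=m_0L',\qquad c_2=\frac{\lambda}{\mu\rho}\big(m_0L'+(r-\mu)m_0^2L''\big).
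\]
For this cost $x^\flat=m_0$. For any cost, the rest points with $x\ge x^\flat$ are parametrized increasingly by $v\ge0$, through $mL'((r-\mu)m)=c'(v)$. We regard $\Sigma$ in \eqref{Sigma} as a function of $v$. For $c^0$ we find
\[
\Sigma(0)=0,\qquad \mu c_2-\lambda m_0^2L''=\frac{\lambda m_0}{\rho}\,(L'-km_0L'')>0 .
\]
In particular $A(x^\flat+)>0$. Furthermore, $\Sigma'(0)$ equals $\mu\rho c_3$ plus terms independent of $c_3$. Fix $c_3>0$ so large that $\Sigma'(0)>0$. Then $c^0$ satisfies (A2).

Let $\mathcal C$ consist of the costs satisfying (A2) that lie in a small open $C^4([0,1])$ neighborhood of $c^0$ and have $\Sigma(0)<0$. This set is open, and it contains the cubics obtained by slightly decreasing $c_2$. For $c\in\mathcal C$, the function $\Sigma$ has a simple zero at a small $v>0$, with $\Sigma'>0$. By Lemma~\ref{lem:signs}, the corresponding point $x_s>x^\flat$ satisfies the hypotheses of Lemma~\ref{lem:return}. As $c\to c^0$ we have
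\begin{equation}\label{close}
x_s\to m_0,\qquad x_s\,\Xi(x_s)-c'(0)\to0 .
\end{equation}

\medskip
{\bf 2.} We show that, if the neighborhood of $c^0$ is small enough, every arc with label $(y,0)$ and $y$ close to $x_s$ extends to the origin, with $V(0+)=0$ and $p(0+)=1$.

Extend $c$ to small negative $v$ by its Taylor polynomial of degree four. Let $\hat H$ be the Hamiltonian in which $v=(c')^{-1}(x\xi)$ may take either sign. It is $C^4$ on a fixed neighborhood of the rest point of $c^0$ at $m_0$, depends continuously on $c$, and equals $H$ where $x\xi\ge c'(0)$. The computations of Sections 2.3 and 3.1 apply to $\hat H$ near this point, where $A>0$ and $\omega<0$. So Lemma~\ref{lem:chart} holds for $\hat H$ at $\bar y=m_0$, with constants uniform in $c$.

By \eqref{expand}, along the arc of $\hat H$ with label $(y,0)$,
\[
p'=\omega+O(b),\qquad \mu-\Gamma=\frac{A}{\Xi}+O(b),\qquad xV'=y\,\Xi(y)-\frac{y\,b}{\alpha}+O(b^2).
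\]
Thus there are $b_2,\delta_2>0$, independent of $c$ near $c^0$ and of $y$ near $m_0$, such that
\[
p'<0\ \text{ and }\ \Gamma<\mu\quad\text{for }0<b\le b_2,\qquad\quad xV'\le y\,\Xi(y)-\delta_2\quad\text{at }b=b_2 .
\]
By \eqref{close} we may assume that $0<y\,\Xi(y)-c'(0)<\delta_2$ for $y$ close to $x_s$. There is then a first $b\in\,]0,b_2[$ at which $xV'=c'(0)$. Up to this point the curve is a rising arc of $H$. At this point $v=0$, $\Gamma<\mu$, and $\rho(p-1)=bp'<0$. Lemma~\ref{lem:origin} gives the extension.

\medskip
{\bf 3.} Fix $c\in\mathcal C$ and an interval $I=\,]x_s,x_s+\delta_3[$ on which $A>0$, $S>0$, and both Lemma~\ref{lem:return} and step 2 apply. Consider the data $(x^*,B,\theta)\in\cR$ with $B<W(x^*)$ and $\theta<P(x^*)$ whose backward rising arc crosses the graph of $W$ transversally at some $y_1\in I$. This set is open. It is nonempty, because it contains the points of the arc with label $(y,0)$, $y\in I$, slightly to the right of $\tau(y)$.

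For such data put $y_{j+1}=\tau(y_j)$. By \eqref{tau} this sequence stays in $I$ and decreases strictly to $x_s$. Given $N\ge1$, take
\begin{itemize}
\item on $]y_1,x^*]$, the backward arc from $(x^*,B,\theta)$;
\item on $]y_{j+1},y_j]$, for $1\le j<N$, the arc with label $(y_j,0)$;
\item on $]0,y_N]$, the arc with label $(y_N,0)$, extended to the origin by step 2.
\end{itemize}
On the right of each $y_j$ the limit point lies in $\cR$ and has $V=W$, so $p(y_j+)<P(y_j)$. This is a regular staircase, which proves (i). Theorem~\ref{thm:real} gives (ii). Staircases with different $N$ have different sets of price jumps, so they differ on some open interval. Any finite number of the corresponding families are therefore pairwise distinct for small $\sigma$. This proves (iii).
\end{proof}

\begin{remark}
All staircases above with at least $j$ steps agree on $]y_{j+1},x^*]$. Letting $N\to\infty$ slowly enough as $\sigma\to0$, we obtain stochastic equilibria whose prices converge on $]x_s,x^*]\setminus\{y_1,y_2,\dots\}$ to a function with infinitely many jumps. So a vanishing viscosity limit need not be a finite concatenation.
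\end{remark}

\section{Appendix}
\begin{proof}[Proof of Lemma~\ref{lem:tik}]
Extend the rising arc slightly to the left of $z$, and fix a compact tube in $\cR$ around it. On the tube, $F^-$ and $G^-$ are Lipschitz, and $b$ evaluated at $\xi=F^-$ has a positive lower bound. Fix $0<\delta'\ll\delta\ll1$.

In the variable $s=(x-z_n)/\eps_n$, along any subsequence for which $p_n'(z_n)$ converges, the pair $(V_n',p_n')$ converges on bounded intervals to a solution of
\[
z^2\,\frac{d\xi}{ds}=rV-H,\qquad z^2\,\frac{dw}{ds}=g-bw,
\]
with $(x,V,p)$ frozen at $(z,Z_0)$. Since $\xi(0)<F^+$, this solution tends to $(F^-,G^-)$ as $s\to+\infty$. Hence, at a distance $O(\eps_n)$ from $z_n$,
\begin{equation}\label{tube}
|V_n'-F^-(x,Z_n)|<\delta',\qquad |p_n'-G^-(x,Z_n)|<\delta .
\end{equation}
These inequalities persist while $Z_n$ stays in the tube. Indeed, as long as they hold, $F^-(x,Z_n)$ and $G^-(x,Z_n)$ are Lipschitz in $x$, uniformly in $n$. If the first becomes an equality, \eqref{fast} drives $V_n'$ back toward $F^-$ at a rate of order $1/\eps_n$. The same is true for the second, because $g-bw=-b\,(w-G^-)+O(\delta')$.

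By \eqref{tube} and Gronwall's lemma, $Z_n$ stays within $C\delta+o(1)$ of the arc up to $z'$. Since $\delta$ is arbitrary, the first assertion follows. The second is obtained by reversing $x$, using that $b<0$ at $\xi=F^+$.
\end{proof}

\end{document}
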